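\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\def\E{{\mathbb E}}
\def\tr{{\rm tr}}
\def\Ah{\widehat A}
\def\muh{\widehat\mu}
\def\sih{\widehat\sigma}
\def\qh{\widehat q}
\def\cT{{\mathcal T}}
\def\cI{{\mathcal I}}
\def\cJ{{\mathcal J}}
\def\cL{{\mathcal L}}
\def\cN{{\mathcal N}}

\title{\bf A Square-Root Law for Confidence Intervals in the Stationary Multivariate Fay-Herriot Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{center}{\bf\large Abstract}\end{center}
The multivariate Fay-Herriot normal model lets each of $m$ small areas borrow strength from its survey estimates over $s$ periods. The covariance of the random effects is usually either left unstructured or taken from a time series model with a few parameters. In this paper, we assume only that it is stationary, with eigenvalues bounded away from zero and variance at most $K$, in units of a bound on the known sampling covariances. The spectrum is otherwise arbitrary. For a fixed number of regressors, we construct a parametric bootstrap interval for any linear combination of means involving at most half of the areas. When $\sqrt{Ks}/m$ is below a constant, its coverage error is $O\{(\sqrt{Ks}/m)^{3/2}\}$, and its expected length exceeds that of the corresponding known-covariance interval by a fraction $O(\sqrt{Ks}/m)$. For the current mean of one area, with identity sampling covariances, known regression coefficients and $K$ between a constant and $s$, we show that the minimax relative excess length has exact order $\min(1,\sqrt{Ks}/m)$. Hence, in that setting and for fixed large $K$, nominal coverage and oracle length are attainable uniformly in the limit if and only if $s=o(m^2)$.

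\bigskip\noindent
{\bf Key words}: Empirical best predictor; minimax rate; parametric bootstrap; small area estimation; Toeplitz covariance.

\section{Introduction}
Many surveys that supply small area statistics are repeated every month, quarter or year. A direct estimate for one area and one period is noisy, and the past estimates for that area are a natural source of further information. The model of Fay and Herriot (1979) accommodates them through its multivariate version (Fay, 1987), in which the coordinates are periods. See Rao and Molina (2015) for a general account.

To use the past one must estimate the covariance matrix $A$ of the random effects. An unstructured $A$ has $s(s+1)/2$ parameters, which is too many when the number $s$ of periods is comparable to the number $m$ of areas. Rao and Yu (1994) therefore proposed a stationary model, an area effect plus a first-order autoregression, and Datta, Lahiri and Maiti (2002) proposed a random walk model. These models gain efficiency by specifying the dynamics, and intervals derived from them rest on that specification.

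Second-order accurate intervals have been obtained analytically by Datta, Ghosh, Smith and Lahiri (2002) and Yoshimori and Lahiri (2014), and regions by Ito and Kubokawa (2018). Saegusa, Sugasawa and Lahiri (2020), whose paper is our starting point, developed a parametric bootstrap interval with coverage error $O(m^{-3/2})$ in fixed dimension. A main motivation was that the bootstrap needs no new derivation when the time series structure changes. This raises the question of whether a time series model has to be chosen at all, and how long a history can be used without one. Chatterjee, Lahiri and Li (2008) allow $k$ parameters to grow with the number $n$ of observations and obtain the error $O(k^3n^{-3/2})$ under regularity conditions. A general stationary covariance has $k=s$ and $n=ms$, so this bound would require $s=o(m)$.

Estimation of stationary, that is Toeplitz, covariance matrices has its own literature. Cai, Ren and Zhou (2013) and Klockmann and Krivobokova (2023) treat smooth spectral densities. Eldar, Li, Musco and Musco (2020) need no smoothness, but measure the error relative to the largest eigenvalue, and list relative error in the Loewner order as an open question. An area effect or a seasonal component makes the largest eigenvalue of order $s$, so such bounds say little about prediction.

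In this paper, we determine the cost of assuming only stationarity, given a bound $K$ on the variance and a lower bound on the eigenvalues. The model has $s$ covariance parameters, but it behaves as if it had $\sqrt{Ks}$. Theorem~\ref{thm:up} gives a bootstrap interval whose errors are the classical ones with $m$ replaced by $m/\sqrt{Ks}$. Theorem~\ref{thm:low} shows that no method improves the order of its excess length, even for the current mean of a single area in the balanced model. Neither bound contains a logarithmic factor.

Section 2 describes the model, the estimator and the interval. Section 3 treats the current small area mean, and Section 4 contains concluding remarks. The proofs are in the Appendix.

\section{Parametric Bootstrap Confidence Intervals under Stationarity}

\subsection{Stationary multivariate Fay-Herriot model}
Let $\theta_i=(\theta_{i1},\ldots,\theta_{is})^\top$ be the means of area $i$ and $y_i$ their direct estimates. We assume
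\begin{equation}\label{model}
y_i=\theta_i+\varepsilon_i,\qquad \theta_i=X_i\beta+v_i,\qquad i=1,\ldots,m,
\end{equation}
where $X_i$ is a known $s\times p$ matrix, and $\varepsilon_i\sim N(0,D_i)$ and $v_i\sim N(0,A)$ are all independent. The $D_i$ are known and positive definite, and need not be Toeplitz. We choose the unit of measurement so that $D_i\preceq I$, where $\preceq$ is the Loewner order. Let $\cT$ be the space of real symmetric Toeplitz $s\times s$ matrices. For $K\ge1$ and $\underline\lambda>0$, put
$$
\mathcal A(K,\underline\lambda)=\{A\in\cT:\ A\succeq\underline\lambda I,\ A_{11}\le K\}.
$$
These classes cover the Rao-Yu model. They also allow long memory and any number of seasonal components with unknown periods.

The target is $T=c^\top\theta$, where $c\ne0$ involves at most $m/2$ areas. Examples are a current level, a change over time, and a difference between two areas. Fix a set $S_0$ of $\lceil m/2\rceil$ areas containing those in $T$. Let $y$, $X$, $c$ and $D={\rm diag}(D_i)$ be stacked over $S_0$. For positive definite $B$, define $\Sigma_B=I\otimes B+D$ and
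\begin{gather*}
P_B=\Sigma_B^{-1}-\Sigma_B^{-1}X(X^\top\Sigma_B^{-1}X)^{-}X^\top\Sigma_B^{-1},\\
\mu_T(B)=c^\top y-c^\top DP_By,\qquad \sigma_T^2(B)=c^\top Dc-c^\top DP_BDc .
\end{gather*}
Then $\mu_T(A)$ is the best linear unbiased predictor from $S_0$, with mean squared error $\sigma_T^2=\sigma_T^2(A)$. If $A$ were known, one could use $\mu_T(A)\pm z\sigma_T$, where $z$ is the upper $\alpha/2$ point of $N(0,1)$. When $\beta$ is known, which we write as $p=0$, this is the Bayes interval given all the data. When $p>0$, $\sigma_T^2$ also includes the usual term for estimating $\beta$ from $S_0$.

\subsection{Estimation of model parameters}
Write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and let $\|\Delta\|_W=\|W^{-1/2}\Delta W^{-1/2}\|_F$ for a positive definite weight $W$. For a group $G$ of areas, let $r_i=y_i-X_i\widetilde\beta$, where $\widetilde\beta$ minimizes $\sum_{i\in G}|W^{-1/2}(y_i-X_i\beta)|^2$. Define
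$$
\Ah(G,W)=\mathop{\rm argmin}_{B\in\cT}\Big\|B-\frac1{|G|}\sum_{i\in G}(r_ir_i^\top-D_i)\Big\|_W .
$$
This is a linear least squares step of the kind used by Anderson (1973). A good weight must be comparable to $A+I$. We find one by repeatedly halving a ridge, in the spirit of the recursive preconditioning of Li, Miller and Peng (2013) and Kamath et al.\ (2019).

Let $J=\lceil2\log_2m\rceil$. Outside $S_0$, fix disjoint groups $S_1,G_1,\ldots,G_J$ with $|S_1|=\lfloor m/4\rfloor$ and $|G_j|=\lfloor m/(8j^2)\rfloor$. These are available and nonempty for large $m$. Set
$$
W_J=2^JI,\qquad W_{j-1}=\Ah(G_j,W_j)+2^{j-1}I\quad(j=J,\ldots,1),\qquad \Ah=\Ah(S_1,W_0).
$$
If some $W_j$ is not positive definite, replace it by $I$. If $\Ah$ is not, replace it by $W_0$. The procedure uses neither $K$ nor $\underline\lambda$.

\subsection{Confidence intervals via parametric bootstrap}
Let $\muh_T=\mu_T(\Ah)$ and $\sih_T=\sigma_T(\Ah)$. Generate $(\theta_i^*,y_i^*)$, $i\in S_0\cup S_1$, from (\ref{model}) with covariance $\Ah$. Any value of $\beta$ may be used, since it does not affect the distribution of the pivot. Keeping $W_0$ fixed, compute $\Ah^*$, $\muh_T^*$, $\sih_T^*$ and $T^*$. Let $\qh$ be the $1-\alpha$ quantile of the bootstrap distribution of $|T^*-\muh_T^*|/\sih_T^*$, truncated to $[z/2,2z]$. The proposed interval is
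$$
\widehat\cI=[\,\muh_T-\qh\,\sih_T,\ \muh_T+\qh\,\sih_T\,].
$$

\begin{thm}\label{thm:up}
Let $\alpha\in(0,1)$, and suppose that in model (\ref{model}):
\begin{itemize}
\item $A\in\mathcal A(K,\underline\lambda)$;
\item $0\prec D_i\preceq I$ for all $i$;
\item $T$ involves at most $m/2$ areas.
\end{itemize}
There is a constant $C$, depending only on $(\alpha,\underline\lambda,p)$, such that whenever $m\ge C\sqrt{Ks}$,
$$
\big|P(T\in\widehat\cI)-(1-\alpha)\big|\le C\Big(\frac{\sqrt{Ks}}m\Big)^{3/2},\qquad
\E|\widehat\cI|\le2z\sigma_T\Big(1+C\frac{\sqrt{Ks}}m\Big).
$$
\end{thm}

For fixed $s$ and $K$ the coverage error is the familiar $O(m^{-3/2})$. The theorem continues to apply when there are many more covariance parameters than areas.

The key quantity in the proof is
$$
\Gamma(W)=\sum_{k=1}^sE_k^2,
$$
where $E_1,\ldots,E_s$ is a Frobenius-orthonormal basis of $W^{-1/2}\cT W^{-1/2}$. It plays the role of the term $g_3$ of Prasad and Rao (1990), which measures the effect of estimating variance parameters. Its trace is $s$. Lemma~\ref{lem:lev} shows that, for $W=A+I$, its largest eigenvalue is $O(\sqrt{Ks})$ and only a few eigenvalues can be that large.

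\section{Application to the Current Small Area Mean}
We now ask whether any other method can do better. Take $D_i=I$, $\beta$ known and $T=\theta_{1s}$, and write $\mathcal A(K)=\mathcal A(K,1)$. For an interval $\cI$ based on all the data, possibly randomized, define the relative excess length and the undercoverage by
$$
e_A(\cI)=\frac{\E_A|\cI|}{2z\sigma_T}-1,\qquad u_A(\cI)=1-\alpha-P_A(T\in\cI).
$$
Let $R(m,s,K)$ be the infimum of $\sup_{A\in\mathcal A(K)}e_A(\cI)$ over intervals with $u_A(\cI)\le0$ for every $A\in\mathcal A(K)$.

\begin{thm}\label{thm:low}
There are an absolute constant $K_0$ and a constant $C$ depending only on $\alpha$ such that, in the above setting, for all $m\ge1$ and $K_0\le K\le s$,
$$
C^{-1}\min\Big(1,\frac{\sqrt{Ks}}m\Big)\le R(m,s,K)\le C\min\Big(1,\frac{\sqrt{Ks}}m\Big).
$$
Moreover, every interval $\cI$ satisfies $\max\{e_A(\cI),u_A(\cI)\}\ge C^{-1}\min(1,\sqrt{Ks}/m)$ for some $A\in\mathcal A(K)$.
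\end{thm}

The two theorems immediately give the following threshold.

\begin{cor}
In the same setting, fix $K\ge K_0$ and let $m\to\infty$ with $s=s_m$. There are intervals with $\limsup\sup_{A\in\mathcal A(K)}\max\{e_A,u_A\}\le0$ if and only if $s/m^2\to0$. In that case $\widehat\cI$ has this property.
\end{cor}

The square root has an informal explanation. Take $r$ cyclical components with neighbouring frequencies about $2\pi/s$ apart, each with variance about $r/s$. Their sum nearly repeats after $s$ periods, so the start of the record is informative about its end. With a suitable background spectrum, the best predictor of the current mean is sensitive to each of the $r$ frequencies, and estimating each one costs $1/m$. The variance bound permits $r^2/s\approx K$.

\section{Concluding Remarks}
We have shown that a parametric time series model is not needed for accurate bootstrap intervals in the multivariate Fay-Herriot model. Under the conditions above, stationarity is enough for histories of length $o(m^2)$, and for no longer ones. The negative statement concerns uniformity over the class: the difficult covariances depend on $s$.

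Our results concern orders of magnitude. The constants have not been optimized, and we make no claim about numerical performance at a particular $m$. The proof uses sample splitting, and we do not know whether the maximum likelihood estimator attains the same rate. We have not treated several variables observed over time, which leads to block Toeplitz matrices, nor singular $A$ or non-normal random effects.

\appendix
\begin{center}{\bf Appendix}\end{center}
We write $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ for bounds with constants depending at most on $(\alpha,\underline\lambda,p)$. In Section A and in Steps 1--4 of Section D the constants are absolute. Eigenvalues $\lambda_k$ are in decreasing order, and $\Phi$ and $\phi$ are the standard normal distribution function and density. Auxiliary notation is local to each section.

\section{The eigenvalues of $\Gamma$}
For $f\in\mathbb R^s$ let $\ell_W(f)=f^\top W^{1/2}\Gamma(W)W^{1/2}f$. This is the squared Hilbert-Schmidt norm of the map
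\begin{equation}\label{map}
(\cT,\|\cdot\|_W)\ni\Delta\longmapsto W^{-1/2}\Delta f .
\end{equation}
Rescaling $W$ does not change $\Gamma(W)$. If $W\preceq W'\preceq3W$, then $\|\cdot\|_{W'}\ge\|\cdot\|_W/3$, so $\ell_{W'}\le9\ell_W$. The min-max principle then gives
\begin{equation}\label{stable}
\lambda_k\{\Gamma(W')\}\le9\lambda_k\{\Gamma(W)\}.
\end{equation}

\begin{lem}\label{lem:lev}
Let $W=I+B$, where $B\in\cT$, $B\succeq0$ and $\tr B=\tau$. With $L=\log\{e(s+\tau)\}$,
$$\lambda_k\{\Gamma(W)\}\lesssim\sqrt{\tau/k}+L,\qquad k=1,\ldots,s.$$
\end{lem}

\begin{proof}
{\it Step 1: nodes and arcs.} Identify $f\in\mathbb C^s$ with the polynomial $f(\zeta)=\sum_{t=0}^{s-1}f_t\zeta^t$. For a Toeplitz matrix $\Delta$, the number $g^*\Delta f$ is a linear functional of the function $f\bar g$ on the unit circle. A positive semidefinite Toeplitz matrix represents this functional by a positive measure. If its rank is less than $s$, the measure has as many atoms as the rank (Carath\'eodory's theorem; Grenander and Szeg\H o, 1958, Chapter 4). Apply this after subtracting from $W$ the largest possible multiple of the matrix of ones. We obtain distinct nodes $\zeta_1,\ldots,\zeta_s$ on the circle and weights $\mu_j>0$ with
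$$
\|f\|_\mu^2:=f^*Wf=\sum_j\mu_j|f(\zeta_j)|^2\ge|f|^2 .
$$
Let $\Lambda(a)=\min\{\|f\|_\mu^2:f(a)=1\}$.

Bisect the circle repeatedly into half-open dyadic arcs. For an arc $Q$ of generation $n\ge0$, put $|Q|=2^{-n}$, and let $a_Q$ be $1-|Q|$ times its midpoint. Then $|\zeta-a_Q|\ge|Q|$ on the circle and $|\zeta-a_Q|\le5|Q|$ on $Q$. Call $Q$ {\it branching} if both of its halves contain nodes.

Branching arcs occur in only $O(L)$ generations. Indeed, take $|f|=1$ with $f$ vanishing at all nodes except $\zeta_j$. Since $|f'|\le s^{3/2}$ on the closed unit disc, $1\le\mu_js^3|\zeta_j-\zeta_l|^2$ for $l\ne j$. Also $\mu_js^3\le W_{11}s^3\le(s+\tau)^3$.

For $\|f\|_\mu=1$, put $x_j=\sqrt{\mu_j}f(\zeta_j)$ and
$$
\eta_f(Q)=|f(a_Q)|^2\Lambda(a_Q),\qquad \chi_f(Q)=|Q|^2\sum_j\frac{|x_j|^2}{|\zeta_j-a_Q|^2}.
$$
The sum of $\chi_f$ over one generation is $O(1)$. Its sum over branching arcs is therefore $O(L)$.

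\medskip
{\it Step 2: counting singular values.} We claim that, for real $f$ with $\|f\|_\mu=1$,
\begin{equation}\label{tree}
\ell_W(f)\lesssim1+\sum_{Q\ {\rm branching}}\{\eta_f(Q)+\chi_f(Q)\}.
\end{equation}
Complexify the map (\ref{map}). This does not change its singular values, which are at most one.

Fix $u>0$ and start with all nodes in one group. If a group has at least two nodes, the smallest dyadic arc $Q$ containing it is branching. Split the group between the halves of $Q$ if $\eta_f(Q)+\chi_f(Q)>u$, and continue. Each arc is used at most once, so the final number of groups is at most
$$
N(u)=1+\#\{Q\ {\rm branching}:\eta_f(Q)+\chi_f(Q)>u\}.
$$
For a final group $G$, let $g_G$ be the polynomial that agrees with $g$ on $G$ and vanishes at the other nodes. Restrict $g$ to the subspace on which $g_G(0)=0$ for every $G$. It has codimension at most $N(u)$. If $G$ is a single node, this forces $g_G=0$.

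For any other group, with arc $Q$ and $a=a_Q$, let $f_G$ be the polynomial of least norm with $f_G(a)=f(a)$. Define the polynomials
$$
\widetilde f_G=\frac{f-f_G}{\zeta-a},\qquad \widetilde g_G=\frac{1-\bar a\zeta}{\zeta}\,g_G .
$$
Both have degree less than $s$, and on the circle $f\bar g_G=f_G\bar g_G+\widetilde f_G\overline{\widetilde g_G}$. Evaluation at the nodes shows that
$$
\|f_G\|_\mu=\eta_f(Q)^{1/2}\le\sqrt u,\qquad \|\widetilde f_G\|_\mu\le2\sqrt u/|Q|,\qquad \|\widetilde g_G\|_\mu\le5|Q|\,\|g_G\|_\mu .
$$
The $g_G$ are mutually orthogonal, and so are the $\widetilde g_G$, because they are supported on disjoint sets of nodes. The Cauchy-Schwarz inequality for the Frobenius product gives
$$
|g^*\Delta f|=\Big|\sum_Gg_G^*\Delta f_G+\sum_G\widetilde g_G^*\Delta\widetilde f_G\Big|\le11\sqrt u\,\|\Delta\|_W\|g\|_\mu .
$$
Thus at most $N(u)$ squared singular values exceed $121u$. Integration over $0<u<1/121$ proves (\ref{tree}).

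\medskip
{\it Step 3: small arcs.} Let $\dot f=sf-\zeta f'$, so that $|\dot f|\le s|f|$. We show that, if $Q$ contains a node,
\begin{equation}\label{small}
\eta_f(Q)\lesssim|Q|^2|\dot f(a_Q)|^2\Lambda(a_Q)+\chi_f(Q).
\end{equation}
Let $F=\prod_j(\zeta-\zeta_j)$, $b_j=1/\{\sqrt{\mu_j}F'(\zeta_j)\}$ and $a=a_Q$. Lagrange interpolation gives $f(\zeta)=F(\zeta)\sum_jb_jx_j/(\zeta-\zeta_j)$. Hence $\Lambda(a)^{-1}=|F(a)|^2\sum_j|b_j|^2/|a-\zeta_j|^2$, and
$$
\dot f(a)=f(a)\sum_j\frac{\zeta_j}{\zeta_j-a}+aF(a)\sum_j\frac{b_jx_j}{(a-\zeta_j)^2}.
$$
The last term has modulus at most $\{\chi_f(Q)/\Lambda(a)\}^{1/2}/|Q|$. The real part of $\zeta_j/(\zeta_j-a)$ is $\frac12+(1-|a|^2)/(2|\zeta_j-a|^2)$. It is always positive, and at least $1/(50|Q|)$ when $\zeta_j\in Q$. This proves (\ref{small}).

\medskip
{\it Step 4: summation.} Let $W^{1/2}f_1,\ldots,W^{1/2}f_k$ be the leading orthonormal eigenvectors of $\Gamma(W)$. Put $\eta=\sum_l\eta_{f_l}$, $\chi=\sum_l\chi_{f_l}$, $H(a)=\sum_l|f_l(a)|^2$ and $\dot H(a)=\sum_l|\dot f_l(a)|^2$. Bessel's inequality gives $\eta\le1$. By (\ref{tree}), it suffices to prove
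\begin{equation}\label{sum}
\sum_{Q\ {\rm branching}}\eta(Q)\lesssim\sqrt{k\tau}+kL .
\end{equation}
Let $\nu$ be a measure representing $B$; its mass is $\tau/s$. For $|a|<1$ put $h_a=\max(1-|a|,1/s)$. The polynomial $\sum_{t<s}(\bar a\zeta)^t$ has value and squared Euclidean norm both $\asymp1/h_a$ at $\zeta=a$, and modulus $\lesssim1/(h_a+|\zeta-a|)$ on the circle. Therefore
$$
\Lambda(a)\lesssim h_a+\omega(a),\qquad \omega(a)=\int(1+|\zeta-a|/h_a)^{-2}\,d\nu(\zeta).
$$

Let $h_0\in[1/s,2/s)$ be dyadic. In a generation with $|Q|=h\ge h_0$,
$$
\sum_Q\omega(a_Q)\lesssim\tau/s,\qquad\sum_QH(a_Q)\lesssim k/h .
$$
The second bound follows from subharmonicity on the discs of radius $h$ about the $a_Q$. These have bounded overlap and lie in an annulus of width $O(h)$, and the mean of $|f(\zeta)|^2$ on any centred circle of radius at most $1+2/s$ is at most $e^4|f|^2$. Since $\eta\le1$, we have $\eta\lesssim hH+(H\omega)^{1/2}$. The generation thus contributes $O[k+\{k\tau/(sh)\}^{1/2}]$. The sum over $h\ge h_0$ satisfies (\ref{sum}).

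Now take an arc $Q_0$ of size $h_0$. Let $\dot H_{Q_0}$ and $\omega_{Q_0}$ be the suprema of $\dot H(a_Q)$ and $\omega(a_Q)$ over $Q\subset Q_0$. The same arguments, with discs of radius $h_0$, give $\sum_{Q_0}\dot H_{Q_0}\lesssim ks^3$ and $\sum_{Q_0}\omega_{Q_0}\lesssim\tau/s$. There are $2^n$ arcs of size $2^{-n}h_0$ in $Q_0$. By (\ref{small}) and $\eta\le1$, apart from the terms $\chi$, the branching arcs in $Q_0$ contribute at most a constant times
$$
\sum_{n\ge0}2^n\big\{4^{-n}h_0^3\dot H_{Q_0}+\min(1,4^{-n}h_0^2\dot H_{Q_0}\omega_{Q_0})\big\}
\lesssim h_0^3\dot H_{Q_0}+h_0(\dot H_{Q_0}\omega_{Q_0})^{1/2}.
$$
The sum over $Q_0$ is $O(k+\sqrt{k\tau})$, and the terms $\chi$ add $O(kL)$. This proves (\ref{sum}).
\end{proof}

\section{The least squares step}
\begin{lem}\label{lem:ls}
Let $W\succ0$ be fixed, and let $G$ consist of $n$ areas whose random effects have covariance $B\in\cT$, with $B+D_i\preceq3W$. Write
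$$Z=W^{-1/2}\{\Ah(G,W)-B\}W^{-1/2}=\sum_k\xi_kE_k .$$
\begin{itemize}
\item[(i)] $|\E\xi|+\|\E\xi\xi^\top\|\lesssim1/n$. Replacing $B$ by another such $B'$ changes $\E\xi$ and $\E\xi\xi^\top$ by $O(\|W^{-1/2}(B-B')W^{-1/2}\|/n)$.
\item[(ii)] If $\lambda_k\{\Gamma(W)\}\le\delta k^{-1/4}$ for all $k$, and $n\ge\delta$, then $\E\|Z\|^{30}\lesssim(\delta/n)^{15}$.
\end{itemize}
\end{lem}

\begin{proof}
Stack the vectors $W^{-1/2}(y_i-X_i\beta)$ into $x\sim N(0,\Sigma)$, where $\Sigma\preceq3I$. The standardized residuals are $w=(I-\Pi)x$, where $\Pi$ is an orthogonal projection of rank at most $p$. For a unit vector $v$, let $M=I_n\otimes\sum_kv_kE_k$ and $M'=(I-\Pi)M(I-\Pi)$. Then $v^\top\xi=n^{-1}(x^\top M'x-\tr M\Sigma)$. Its mean is $n^{-1}\tr\{(M'-M)\Sigma\}$ and its variance is $2n^{-2}\tr\{(M'\Sigma)^2\}$. The trace norm of $M'-M$ is at most $3p$, and $\|M'\|_F^2\le n$. This proves (i).

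For (ii), write $\Gamma=\Gamma(W)$. From $\tr\Gamma=s$ we get $\delta\ge1$ and $s\lesssim\delta^4$. By (i), it suffices to bound $Z-\E Z$. Define the bilinear form $S(g,g')=\sum_{i,k}(g_i^\top E_kg_i')E_k$, so that $n(Z-\E Z)=S(w,w)-\E S(w,w)$. For an independent copy $w'$, the difference $S(w,w)-S(w',w')$ has the law of $2S(w,w')$. Also, $w$ plus independent centred noise is $N(0,3I)$. By Jensen's inequality it is thus enough to show that $\E\,\tr\,S(g,g')^{30}\lesssim(n\delta)^{15}$ for independent standard normal $g,g'$.

We use the noncommutative Khintchine inequality (Lust-Piquard, 1986; Buchholz, 2001): a matrix $Y$ with centred jointly normal entries satisfies
$$\E\,\tr(YY^\top)^q\le C_q\{\tr(\E YY^\top)^q+\tr(\E Y^\top Y)^q\}$$
for each positive integer $q$. We apply it twice, as in Haagerup and Pisier (1993). Write $S=\sum_{i,t}g_{it}S_{it}$ with $S_{it}=\sum_k(E_kg_i')_tE_k$, and let $Y$ be the block row formed by the $S_{it}$. Conditioning on $g'$ gives $\E\,\tr S^{30}\lesssim\E\,\tr(YY^\top)^{15}$. Next, $\E YY^\top=n\Gamma$ and $\E Y^\top Y=I_n\otimes\Xi^2$, where $\Xi=\sum_kE_k\otimes E_k$ and $\|\Xi\|_F^2=s$. Hence
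\begin{equation}\label{nck}
\E\,\tr S^{30}\lesssim n^{15}\tr\Gamma^{15}+ns\|\Xi\|^{28}\lesssim(n\delta)^{15}+n\delta^4\|\Xi\|^{28}.
\end{equation}
Let $P$ project onto the $b$ leading eigenvectors of $\Gamma$. We use the inequality $\|\sum_kM_kN_k\|^2\le\|\sum_kM_kM_k^\top\|\,\|\sum_kN_k^\top N_k\|$. It shows that multiplying $\Xi$ on either side by $(I-P)\otimes I$ or $I\otimes(I-P)$ gives norm at most $\delta b^{-1/8}$. It also gives
$$\|(P\otimes P)\Xi(P\otimes P)\|\le\Big\|\sum_k(PE_kP)^2\Big\|\le b,$$
because $\sum_k(u^\top E_kv)^2\le1$ for unit vectors $u,v$. Taking $b=\min(s,\lceil\delta^{8/9}\rceil)$ yields $\|\Xi\|\lesssim\delta^{8/9}$. The last term in (\ref{nck}) is then $O(n\delta^{29})$, and $n\delta^{29}\le(n\delta)^{15}$.
\end{proof}

\section{Proof of Theorem \ref{thm:up}}
Put $d=\sqrt{Ks}$ and $\epsilon=d/m$. We may assume that $\epsilon$ is below a small constant.

\medskip
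{\it Step 1: the weight.} Consider the property
\begin{equation}\label{inv}
\tfrac12(A+2^jI)\preceq W_j\preceq\tfrac32(A+2^jI).
\end{equation}
It holds for $j=J$, since $\|A\|\le d^2\le2^J$. Suppose it holds for $j$. Apply Lemma~\ref{lem:lev} to $I+2^{-j}A$, and use (\ref{stable}), $L\lesssim d^{1/4}$ and $k\le d^2$. This gives
$$
\lambda_k\{\Gamma(W_j)\}\le\delta_jk^{-1/4},\qquad \delta_j\asymp d2^{-j/2}+d^{3/4}.
$$
For $1\le j\le J$ we have $2^j\le2m^2$, so $\delta_j/|G_j|\lesssim\epsilon^{3/4}j^22^{-j/8}$. The group $G_j$ is independent of $W_j$, and Lemma~\ref{lem:ls} applies conditionally. If its matrix $Z$ has $\|Z\|\le1/6$, then
$$\pm\{\Ah(G_j,W_j)-A\}\preceq W_j/6\preceq\tfrac12(A+2^{j-1}I),$$
and (\ref{inv}) holds for $j-1$. By Markov's inequality and summation over $j$, (\ref{inv}) holds for $j=0$ except with probability $O(\epsilon^2)$.

Let $\mathcal B=\{B\in\cT:A/2\preceq B\preceq3A/2\}$. For $B\in\mathcal B$ we have $\Sigma_B\succeq(1+\underline\lambda/2)D$ and $P_B\preceq\Sigma_B^{-1}$, so $\sigma_T^2(B)\asymp c^\top Dc$. Since $\sih_T^2\le c^\top Dc$ always, $|\widehat\cI|\lesssim\sigma_T$ always. The exceptional event is therefore negligible in both assertions.

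From now on, condition on a weight $W_0$ satisfying (\ref{inv}). Change coordinates in every area by $W_0^{-1/2}$, keeping the same symbols. Then $B\asymp I$ on $\mathcal B$ and $\|D\|\lesssim1$. When the true covariance is $B\in\mathcal B$, the error $Z$ of the final least squares step satisfies $\E\|Z\|^k\lesssim\epsilon^{k/2}$ for $0<k\le30$. Also $\|\sum_kE_k^2\|\lesssim d$.

\medskip
{\it Step 2: expansion of the pivot.} Let the true covariance be $B\in\mathcal B$. Put
$$
\widetilde Z=I\otimes Z,\qquad u_B=P_BDc/\sigma_T(B),\qquad a_1=u_B^\top\widetilde Zu_B,\qquad a_2=u_B^\top\widetilde ZP_B\widetilde Zu_B .
$$
The identity $P_{B+Z}=P_B-P_B\widetilde ZP_{B+Z}$ shows that $P_B$ and $u_B$, which are bounded, are Lipschitz on $\mathcal B$ in operator norm. For $\|Z\|$ below a small constant, it also gives
$$\sih_T^2=\sigma_T^2(B)\{1+a_1-a_2+O(\|Z\|^3)\}.$$
The data in $S_0$ are independent of $Z$, and $T-\mu_T(B)$ is uncorrelated with every $v^\top y$ such that $X^\top v=0$. Given $Z$, the error $T-\muh_T$ is thus centred normal. Using $P_B\Sigma_BP_B=P_B$, its variance is
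$$
\sigma_T^2(B)+|\Sigma_B^{1/2}(P_{B+Z}-P_B)Dc|^2=\sigma_T^2(B)\{1+a_2+O(\|Z\|^3)\}.
$$
The ratio of $\sih_T$ to this conditional standard deviation is $\rho=1+a_1/2-a_2-a_1^2/8+O(\|Z\|^3)$. Let $H_B(x)=\E_B\{2\Phi(x\rho)-1\}$ be the distribution function of $|T-\muh_T|/\sih_T$. By Taylor's formula, uniformly for $x\in[z/2,2z]$,
\begin{equation}\label{exp}
\begin{split}
H_B(x)&=2\Phi(x)-1+x\phi(x)\gamma_B(x)+O(\epsilon^{3/2}),\\
\gamma_B(x)&=\E_B\{a_1-2a_2-(1+x^2)a_1^2/4\}.
\end{split}
\end{equation}
The Taylor remainder is $O(\|Z\|^3)$ also when $\|Z\|$ is not small, because $\Phi$ is bounded.

Both $\E_Ba_2$ and $\E_Ba_1^2$ have the form $\sum_{k,l}\Psi_{kl}\,u^\top(I\otimes E_k)M(I\otimes E_l)u'$, where $\Psi=\E_B\xi\xi^\top$, $u=u'=u_B$, and $M$ is $P_B$ or $u_Bu_B^\top$. This multilinear expression is bounded by $\|\Psi\|\,\|M\|\,\|\sum_kE_k^2\|\,|u|\,|u'|$. Lemma~\ref{lem:ls}(i), which also controls $\E_Ba_1$, now gives
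\begin{equation}\label{lip}
|\gamma_B(x)|+|\gamma_B'(x)|\lesssim\epsilon,\qquad|\gamma_B(x)-\gamma_A(x)|\lesssim\epsilon\|B-A\| .
\end{equation}

\medskip
{\it Step 3: the bootstrap.} Return to the true covariance $A$, and put $q_0=z-z\gamma_A(z)/2$. By (\ref{exp}), $H_A(q_0)=1-\alpha+O(\epsilon^{3/2})$. Except with probability $O(\epsilon^2)$, $\|Z\|$ is small and $\Ah=A+Z\in\mathcal B$. The bootstrap distribution function is then $H_{\Ah}$, which is continuous and strictly increasing. Inverting (\ref{exp}) and using (\ref{lip}),
$$
\qh=z-z\gamma_{\Ah}(z)/2+O(\epsilon^{3/2})=q_0+O(\epsilon\|Z\|+\epsilon^{3/2}).
$$
Since $\qh$ is bounded, $\E|\qh-q_0|\lesssim\epsilon^{3/2}$. The quantile $\qh$ does not depend on the data in $S_0$, and $x\mapsto\Phi(x\rho)$ is Lipschitz on $[z/2,2z]$ uniformly in $\rho>0$. Hence
$$
P(T\in\widehat\cI)=\E\{2\Phi(\qh\rho)-1\}=H_A(q_0)+O(\epsilon^{3/2})=1-\alpha+O(\epsilon^{3/2}).
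$$
Finally, $\sih_T/\sigma_T=1+a_1/2+O(\|Z\|^2)$ is bounded and has mean $1+O(\epsilon)$, while $\E|\qh-z|\lesssim\epsilon$. The bound on the length follows. \qed

\section{Proof of Theorem \ref{thm:low}}
Here $1/2\le\sigma_T^2\le1$, so the direct interval $y_{1s}\pm z$ shows that $R\le\sqrt2-1$. If $\epsilon=\sqrt{Ks}/m$ is small, Section C shows that $\muh_T\pm(z+C_1\epsilon)\sih_T$, with $C_1$ large, has coverage at least $1-\alpha$ and relative excess length $O(\epsilon)$. This proves the upper bound. It remains to prove the last assertion, which implies the lower bound on $R$.

Our construction uses the Cauchy-like form of Toeplitz matrices in a basis of exponentials (Gohberg, Kailath and Olshevsky, 1995). It is guided by the counterexamples to Steklov's conjecture (Rakhmanov, 1979; Aptekarev, Denisov and Tulyakov, 2016), in which a prediction polynomial is large on a narrow band although the spectrum is bounded below. We verify everything that is needed.

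Let $r=\lfloor\min(m,\delta_0\sqrt{Ks})\rfloor$ and $\delta=r/s\le\delta_0$, where $\delta_0$ is a small constant. We take $K_0$ large after fixing $\delta_0$, so that $s$ is large and $r\ge1$. Write ${\rm i}=\sqrt{-1}$.

\medskip
{\it Step 1: frequencies.} Indices $j,k,l$ are taken modulo $s$. Put $n=\lfloor s/8\rfloor$. Let $o_k=1/8$ and $o_{-k}=-1/8$ for $n<k\le3s/8$, and let $o_k=0$ otherwise. Define
$$\zeta_k=\exp\{2\pi{\rm i}(k+o_k)/s\},\qquad U=s^{-1/2}(\zeta_k^t)_{0\le t<s,\;k}.$$
Expand $\exp\{2\pi{\rm i}\,o_k(t-s/2)/s\}$ in a power series, as in Duffin and Eachus (1942). Up to unimodular column factors, $U$ is then within $e^{\pi/8}-1<1/2$ of the unitary Fourier matrix. Its singular values therefore lie in $[1/2,3/2]$.

Let $e$ be the last coordinate vector and $a=U^{-1}e$, so $|a|\le2$. By Lagrange interpolation, $a_k=\sqrt s/\prod_{l\ne k}(\zeta_k-\zeta_l)$, and $a_{-k}=\bar a_k$. Let $\rho_k$ be one plus the cyclic distance from $k$ to $\{n,-n\}$. Then
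\begin{equation}\label{ak}
|a_k|^2\asymp s^{-1}(\rho_k/s)^{1/4}\qquad\text{if }\rho_k\le s/16 .
\end{equation}
To see this for $k$ near $n$, compare $|\zeta_k-\zeta_l|$ with the corresponding distance between roots of unity; the product of the latter over $l\neq k$ is $s$. If $|l-n|>s/8$, the logarithm of the ratio is $O(1/s)$. Otherwise it is zero when $o_k=o_l$, and it is $1/(8|k-l|)+O(|k-l|^{-2}+s^{-1})$ when $o_k\ne o_l$. The sum is $\frac18\log(s/\rho_k)+O(1)$, which gives (\ref{ak}).

\medskip
{\it Step 2: covariances.} Define
$$
\cJ=\{n+1,\ldots,n+r\},\quad \cL=\{n+2r+1,\ldots,n+3r\},\quad \cN=\{k:|k-n|<5r\}.
$$
Put $h_k=1$ on $\pm\cL$, and $h_k=(s/\rho_k)^{7/8}+r\,1(k\in\pm\cN)$ elsewhere. Then $h_k\ge1$ and $\sum_kh_k\lesssim s+r^2$. Let $V=U\,{\rm diag}(\sqrt{h_k}\,a_k/|a_k|)$ and $b=V^{-1}e$, so that $b_k=|a_k|/\sqrt{h_k}$. For a real vector $g$, define a Hermitian matrix with zero diagonal by
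$$
M(g)_{jk}={\rm i}\,b_j(g_j-g_k)w_{jk},\qquad w_{jk}=\frac{b_k}{1-\zeta_j\bar\zeta_k}\ \ (j\ne k),\qquad w_{jj}=0 .
$$
Clearly $VV^*\in\cT$. The matrix $VM(g)V^*$ is also Toeplitz. Indeed, for $t,t'\le s-2$, its $(t,t')$ and $(t+1,t'+1)$ entries differ by
$$\frac{\rm i}s\sum_{j,k}a_j\bar a_k(g_j-g_k)\zeta_j^t\bar\zeta_k^{t'},$$
which vanishes because $\sum_ka_k\zeta_k^t=0$ for $0\le t\le s-2$. If $g_{-k}=-g_k$, the substitution $(j,k)\to(-j,-k)$ shows that $VM(g)V^*$ is real.

Put $\nu^2=\delta^{1/4}/s$ and $\kappa=s\nu/\sqrt r=\delta^{-3/8}$. With $1_{\cL}$ and $1_j$ denoting indicator vectors, define
$$
M_0=M\Big(\frac{1_{\cL}-1_{-\cL}}{\nu\sqrt r}\Big),\qquad M_j=M\Big(\frac{1_j-1_{-j}}{\kappa b_j}\Big)\quad(j\in\cJ).
$$
By (\ref{ak}),
$$
b_k^2\asymp\nu^2\ \text{ on }\cL,\qquad b_k^2\lesssim\frac{\nu^2}{r+\delta^{-7/8}}\ \text{ on }\cN\setminus\cL,\qquad
b_k^2\asymp\frac{(\rho_k/s)^{9/8}}s\ \text{ if }5r<\rho_k\le\frac s{16}.
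$$
In particular, $\sum_{k\in\pm\cN}b_k^2\lesssim\delta^{5/4}$ and $\sum_{k\notin\pm\cN}b_k^2\asymp1$. Also $|w_{jk}|\asymp sb_k/{\rm dist}(j,k)$, with cyclic distance. Summing, we obtain
\begin{align}
\sum_{k\notin\cN}|w_{jk}|^2&\lesssim|b|^2+\int_0^1x^{-7/8}dx\lesssim1\qquad(j\in\cJ\cup\cL),\label{w1}\\
\sum_{k\in\cN}|w_{jk}|^2&\lesssim s^2\nu^2/r=\kappa^2\qquad(j\in\cJ),\label{w2}\\
\frac1r\sum_{j\in\cL}\sum_{k\in\cN\setminus\cL}|w_{jk}|^2&\lesssim\frac{\delta^{-3/4}(1+\log r)}{r+\delta^{-7/8}}\lesssim1.\label{w3}
\end{align}
The last inequality uses $r+\delta^{-7/8}\ge r^{1/7}\delta^{-3/4}$.

By (\ref{w1}), (\ref{w3}) and symmetry, $\|M_0\|_F\lesssim1$. For $j\in\pm\cJ$ let $v_j^*$ be the row vector $({\rm i}w_{jk}/\kappa)_k$. Then $|v_j|\lesssim1$ by (\ref{w1}) and (\ref{w2}), and
$$M_j=1_jv_j^*+v_j1_j^*-1_{-j}v_{-j}^*-v_{-j}1_{-j}^* .$$
Hence $\|\sum_jt_jM_j\|_F\lesssim|t|$ for $t\in\mathbb R^{\cJ}$. For small constants $\eta$ and $t_0$, and $|t|\le t_0$, define
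$$
N_t=I+\eta M_0+\sum_{j\in\cJ}t_jM_j,\qquad \Sigma_t=16VN_tV^*,\qquad A_t=\Sigma_t-I .
$$
Then $I/2\preceq N_t\preceq3I/2$, so $\Sigma_t\succeq2I$. Moreover $(\Sigma_t)_{11}\le24\sum_kh_k/s\lesssim1+\delta_0^2K$. Thus $A_t\in\mathcal A(K)$ when $\delta_0$ is small and $K_0$ is large.

\medskip
{\it Step 3: every parameter affects the predictor.} We claim that $|v_j^*M_0b|\gtrsim1$ for $j\in\cJ$. By (\ref{w1}), the coordinates outside $\cN$ contribute $O(1/\kappa)$ to $v_j^*M_0b$. Those in $\cN\setminus\cL$ contribute $O(\delta^{5/8})$, since there $M_0b$ involves only the entries of $b$ on $\pm\cL$. For $k\in\cL$,
$$
(M_0b)_k=\frac{{\rm i}\,b_kS_k}{\nu\sqrt r},\qquad S_k=\sum_{l\notin\cL}\frac{\{1+1(l\in-\cL)\}\,b_l^2}{1-\zeta_k\bar\zeta_l}.
$$
The identity $(1-e^{{\rm i}x})^{-1}=\frac12+\frac{\rm i}2\cot(x/2)$ gives ${\rm Re}\,S_k\gtrsim1$. Apply the same identity to $w_{jk}$ for $j\in\cJ$ and $k\in\cL$. The term $\frac12$ contributes $O(1/\kappa)$ to $v_j^*M_0b$. The cotangents all have one sign and modulus $\asymp1/\delta$, so their contribution has modulus
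$$
\gtrsim\frac1{\kappa\nu\sqrt r\,\delta}\sum_{k\in\cL}b_k^2\,{\rm Re}\,S_k\gtrsim\frac{r\nu^2}{s\nu^2\delta}=1 .
$$
This proves the claim for small $\delta_0$.

Splitting at $\cN$ in the same way gives $|v_j^*b|\lesssim1/\kappa$. Row $j$ of $M_j$ differs from $v_j^*$ only in entry $-j$, by $O(1/\kappa)$. Since $N_0^{-1}b=b-\eta M_0b+O(\eta^2)$,
$$
|(M_jN_0^{-1}b)_j|\ge\eta|v_j^*M_0b|-O(\eta^2+\delta^{3/8}).
$$
Fix $\eta$ small, and then $\delta_0$ small. The vectors $f_j(t)=N_t^{-1}M_jN_t^{-1}b$ then satisfy $|f_j(0)|\asymp1$ and $|f_j(t)-f_j(0)|\lesssim|t|$.

Take $X_i\beta=0$. Under $A_t$, the conditional mean of $T$ given the data is $\mu_t=y_{1s}-e^\top\Sigma_t^{-1}y_1$, and $\partial_j\mu_t=f_j(t)^*V^{-1}y_1/16$. Let $\xi_j$ be this derivative at $t=0$, a real linear function of $y_1$. For $t_0$ small enough and all $|t|\le t_0$,
\begin{equation}\label{sens}
\E_t(\xi_j\partial_j\mu_t)=f_j(0)^*N_tf_j(t)/16\gtrsim1,\qquad \E_t\xi_j^4+\E_t(\partial_j\mu_t)^4\lesssim1 .
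\end{equation}

\medskip
{\it Step 4: an information inequality.} We adapt the van Trees argument (Gill and Levit, 1995) to a truncated loss. Give the $t_j$ independent priors with density proportional to $\cos^2\{\pi\sqrt m\,t_j/(2t_0)\}$ on $|t_j|\le t_0/\sqrt m$. Since $r\le m$, we have $|t|\le t_0$. Let $\psi_j$ be the derivative in $t_j$ of the log joint density of $t$ and the data. We first check that
\begin{equation}\label{score}
\E\Big(\sum_j\xi_j\psi_j\Big)^2\lesssim rm .
\end{equation}
The prior scores are independent and centred, with variance $O(m)$. Since $\Sigma_t\preceq3\Sigma_0$, we have ${\rm Cov}_t(\xi)\preceq3\,{\rm Cov}_0(\xi)$, so they contribute $O(rm)$. The Fisher information of one area in direction $x$ is $\frac12\tr\{(N_t^{-1}\sum_jx_jM_j)^2\}\lesssim|x|^2$. Given $(t,y_1)$, areas $2,\ldots,m$ therefore contribute $O(m|\xi|^2)$, which has mean $O(rm)$. The scores of area 1 are centred Gaussian quadratic forms with bounded variance, hence bounded fourth moment, and contribute $O(r^2)$. This proves (\ref{score}).

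Let $\widetilde\mu$ be any predictor and $\mathcal E=\E\min\{1,(\mu_t-\widetilde\mu)^2\}$. Let $[x]$ denote $x$ truncated to $[-1,1]$. Integration by parts in each $t_j$ gives
$$
\E\Big\{1(|\mu_t-\widetilde\mu|<1)\sum_j\xi_j\partial_j\mu_t\Big\}=-\E\Big\{[\mu_t-\widetilde\mu]\sum_j\xi_j\psi_j\Big\}.
$$
By (\ref{sens}), removing the indicator changes the left side by $O(r\mathcal E^{1/2})$ and leaves a quantity $\gtrsim r$. By (\ref{score}), the right side is $O\{(rm\mathcal E)^{1/2}\}$. Since $r\le m$, it follows that $\mathcal E\gtrsim r/m$.

\medskip
{\it Step 5: intervals.} Let $\cI$ have finite expected length under the prior; otherwise there is nothing to prove. Let $\widetilde\mu$ be its midpoint, treating an empty interval as a point. Given $t$ and the data, $(T-\mu_t)/\sigma_T$ is standard normal. Let $[x_1,x_2]=(\cI-\mu_t)/\sigma_T$, with midpoint $x_0$. Then
$$
\phi(z)(x_2-x_1-2z)+\{1-\alpha-\Phi(x_2)+\Phi(x_1)\}=\int_{[x_1,x_2]\triangle[-z,z]}|\phi(x)-\phi(z)|\,dx .
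$$
The symmetric difference contains an interval of length $\min(|x_0|,z)$ with an endpoint at $z$ or $-z$. The integral is thus $\gtrsim\min(1,x_0^2)$, and $|x_0|\ge|\widetilde\mu-\mu_t|$. Averaging over the data and the prior,
$$
\E\{2z\phi(z)\,e_{A_t}(\cI)+u_{A_t}(\cI)\}\gtrsim\mathcal E\gtrsim r/m\asymp\min(1,\sqrt{Ks}/m).
$$
Some $A_t$ therefore satisfies the last assertion of the theorem. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Anderson, T. W. (1973). Asymptotically efficient estimation of covariance matrices with linear structure. {\it Ann. Statist.} 1.

Aptekarev, A., Denisov, S. and Tulyakov, D. (2016). On a problem by Steklov. {\it J. Amer. Math. Soc.} 29.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. {\it Math. Ann.} 319.

Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. {\it Probab. Theory Related Fields} 156.

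Chatterjee, S., Lahiri, P. and Li, H. (2008). Parametric bootstrap approximation to the distribution of EBLUP and related prediction intervals in linear mixed models. {\it Ann. Statist.} 36.

Datta, G. S., Ghosh, M., Smith, D. D. and Lahiri, P. (2002). On an asymptotic theory of conditional and unconditional coverage probabilities of empirical Bayes confidence intervals. {\it Scand. J. Statist.} 29.

Datta, G. S., Lahiri, P. and Maiti, T. (2002). Empirical Bayes estimation of median income of four-person families by state using time series and cross-sectional data. {\it J. Statist. Plann. Inference} 102.

Duffin, R. J. and Eachus, J. J. (1942). Some notes on an expansion theorem of Paley and Wiener. {\it Bull. Amer. Math. Soc.} 48.

Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. {\it Proc. SODA}. arXiv:1905.05643.

Fay, R. E. (1987). Application of multivariate regression to small domain estimation. In {\it Small Area Statistics}. Wiley.

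Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.} 74.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. {\it Bernoulli} 1.

Gohberg, I., Kailath, T. and Olshevsky, V. (1995). Fast Gaussian elimination with partial pivoting for matrices with displacement structure. {\it Math. Comp.} 64.

Grenander, U. and Szeg\H o, G. (1958). {\it Toeplitz Forms and Their Applications}. University of California Press.

Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. {\it Duke Math. J.} 71.

Ito, T. and Kubokawa, T. (2018). Corrected empirical Bayes confidence region in a multivariate Fay-Herriot model. arXiv:1804.10032.

Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. {\it Proc. COLT}.

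Klockmann, K. and Krivobokova, T. (2023). Efficient nonparametric estimation of Toeplitz covariance matrices. arXiv:2303.10018.

Li, M., Miller, G. L. and Peng, R. (2013). Iterative row sampling. {\it Proc. FOCS}.

Lust-Piquard, F. (1986). In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. {\it C. R. Acad. Sci. Paris} 303.

Prasad, N. G. N. and Rao, J. N. K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.} 85.

Rakhmanov, E. A. (1979). On Steklov's conjecture in the theory of orthogonal polynomials. {\it Mat. Sb.} 108.

Rao, J. N. K. and Molina, I. (2015). {\it Small Area Estimation}, 2nd ed. Wiley.

Rao, J. N. K. and Yu, M. (1994). Small-area estimation by combining time-series and cross-sectional data. {\it Canad. J. Statist.} 22.

Saegusa, T., Sugasawa, S. and Lahiri, P. (2020). Parametric bootstrap confidence intervals for the multivariate Fay-Herriot model. arXiv:2006.14820.

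Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.} 42.
}
\end{document}
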